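\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,enumerate}
\usepackage[authoryear,round,comma]{natbib}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ass}[Thm]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\bar F}
\newcommand{\cl}{\mathcal}
\newcommand{\bb}{\mathbb}
\newcommand{\eps}{\varepsilon}

\begin{document}
\centerline{\large \bf A Wold-Type Decomposition for Heavy-Tailed Time Series}
\centerline{\large \bf under Tail Adversarial Stability}
\centerline{Claude. Autonomous unpublished manuscript}

\begin{abstract}
Tail adversarial stability (TAS) has been verified for heavy-tailed moving averages and moving maxima. We prove a converse. Every $\mathrm{TAS}_1$ series with a regularly varying marginal tail is a causal superposition of i.i.d.\ random clusters, plus a remainder with a negligible tail. The TAS measure bounds the weight of each lag. For jointly regularly varying series of index $\nu$, this gives the Poisson cluster limit, an exact description of the extremal dependence allowed by $\mathrm{TAS}_q$, and, when $q>1$, an optimal lower bound for the extremal index. If $q\ge1$ and $q>\nu$, we also obtain precise large deviations, and stable limits when $\nu<2$, for sums of excesses over a sufficiently high fixed level. No mixing, anti-clustering or small-values condition is assumed. For Pareto-like tails with $\nu>1$ the results on sums hold at $q=\nu$, and they can fail for every smaller $q$.
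\end{abstract}

\section{Introduction}\label{sec:intro}
Large values of a dependent series tend to arrive in clusters. The extremal index \citep{LLR} measures the size of these clusters, and the tail process \citep{BS} describes their shape. For heavy-tailed moving averages, limit theorems for extremes and sums can be read off from the independent shocks that drive the series \citep{DR}. A general nonlinear series comes with no such shocks. The theory of \citet{DH}, \citet{BJMW} and \citet{MW} works instead with hypotheses of three kinds: distant blocks are nearly independent, clusters are short, and the small observations contribute little to a sum. These have to be checked model by model, and the last is often the hardest; see \citet{KS} for an account.

\citet{Z21} proposed tail adversarial stability (TAS) as a substitute for mixing and anti-clustering conditions. In the spirit of \citet{Wu}, it measures the chance $\theta(k)$ that a high exceedance disappears when the innovation $k$ steps earlier is redrawn. The condition $\mathrm{TAS}_q$ asks, roughly, that $\sum_k\theta(k)^{1/q}<\infty$. It leads to Gaussian limits for high quantile regression and for tail autocorrelations \citep{Z21,Z22}. \citet{BZ} verified it for regularly varying linear processes, their stochastic volatility versions and max-linear processes. All these models are built from independent heavy-tailed shocks, although nothing in the definition of TAS refers to such a structure. It is therefore natural to ask what other extremal behavior TAS allows, and whether it can support the non-Gaussian limit theory of heavy tails.

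We show that, to first order, it allows no other behavior. If $\pr(|X_0|>z)$ is regularly varying with index $-\nu$ and $\mathrm{TAS}_1$ holds (for both tails, if the series is signed), then Theorem \ref{Thm:main} constructs i.i.d.\ random sequences $\xi_j$, jointly stationary with the series, such that
\begin{equation}\label{eq:wold}
X_i=\sum_{k=0}^\infty \xi_{i-k}(k)+R_i,\qquad \pr(|R_0|>z)=o\{\pr(|X_0|>z)\}.
\end{equation}
The lag-$k$ term carries asymptotically at most a fraction $\theta(k)$ of the tail. A version with a maximum in place of the sum holds for every continuous marginal distribution (Corollary \ref{Cor:mono}). For jointly regularly varying series we draw the following consequences.
\begin{itemize}
\item For $q\ge1$, the clusters of $\mathrm{TAS}_q$ series are exactly the one-sided random sequences $Q$ with $\sum_k\E|Q_k|^\nu=1$ and $\sum_k(\E|Q_k|^\nu)^{1/q}<\infty$ (Theorem \ref{Thm:class}). The Poisson cluster limit holds under $\mathrm{TAS}_1$, and the extremal index is positive (Corollary \ref{Cor:pp}).
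\item If $q\ge1$ and $q>\nu$, sums of excesses over a sufficiently high fixed level satisfy a precise large deviation theorem, and a stable limit theorem when $\nu<2$ (Theorem \ref{Thm:sums}). For $\nu>2$ the large deviations cover all $x\gg(n\log n)^{1/2}$. The endpoint $q=\nu>1$ is included for Pareto-like tails.
\item Neither the exponent $1$ for extremes nor the exponent $\nu>1$ for sums can be lowered (Section \ref{sec:sharp}).
\end{itemize}

The closest structural results that we know concern distributions. \citet{HPY} approximate max-stable series by moving maxima, and \citet{DHS} and \citet{Jan} realize a given tail process by a max-stable series. In contrast, \eqref{eq:wold} couples the given series with independent clusters at all levels simultaneously, is causal, and needs no joint regular variation. Cluster Poisson limits can also be derived from finitely dependent approximations, as in \citet{BP}; what is new for extremes is the bound at each lag and the resulting classification. The form of the limits in Theorem \ref{Thm:sums} is known from \citet{DH} and \citet{MW}. Here the negligibility of small values is proved rather than assumed, down to the critical exponent.

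Section \ref{sec:TAS} fixes the definitions. Section \ref{sec:decomp} proves the decomposition, and Section \ref{sec:mono} extends it to other marginals. Section \ref{sec:limit} contains the limit theorems, Section \ref{sec:sharp} the counterexamples, and Section \ref{sec:concl} some closing comments.

\section{Tail Adversarial Stability}\label{sec:TAS}
Let $(e_j)_{j\in\bb Z}$ be i.i.d.\ elements of a standard Borel space, let $\cl F_t=\sigma(e_j:j\le t)$, and let
\[
X_i=g(e_i,e_{i-1},\ldots),\qquad i\in\bb Z,
\]
for a real measurable function $g$. Write $X_k^*$ for the value of $X_k$ after $e_0$ is replaced by an independent copy. Put $\F(z)=\pr(|X_0|>z)$, assumed positive for all $z$. For $y\ge0$ define
\begin{equation}\label{eq:theta}
\theta_y(k)=\sup_{z\ge y}\frac{\pr(X_k^*\le z<X_k)+\pr(X_k<-z\le X_k^*)}{\F(z)},
\qquad \Theta_{y,q}=\sum_{k\ge0}\theta_y(k)^{1/q}.
\end{equation}
Thus $\theta_y(k)\le1$, and $\theta_y(k)=0$ for $k<0$. The series is $\mathrm{TAS}_q$ if $\Theta_{y,q}<\infty$ for some $y$. The condition becomes stronger as $q$ grows. For nonnegative series it is the condition of \citet{Z21} and \citet{BZ}. A signed series satisfies it whenever both $(X_i)$ and $(-X_i)$ satisfy theirs. We also write
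\[
\theta(k)=\lim_{y\to\infty}\theta_y(k),\qquad \Theta_q=\sum_{k\ge0}\theta(k)^{1/q},\qquad \tau_y(\ell)=\sum_{k>\ell}\theta_y(k).
\]

\section{Decomposition into Independent Clusters}\label{sec:decomp}
\subsection{Basic Setup}
In this section $\F$ is regularly varying with index $-\nu<0$, and $y$ is fixed with $\Theta_{y,1}<\infty$. The letter $c$ denotes a positive constant that may vary between occurrences. Potter's bounds \citep[Theorem 1.5.6]{BGT} give
\begin{equation}\label{eq:potter}
\F(z/t)\le c\,t^{\nu+1}\F(z),\qquad \F(tz)\le c\,t^{-\nu/2}\F(z),\qquad z,t\ge1.
\end{equation}
We write $\|\cdot\|$ for the supremum norm, and call a random vector $R$ \emph{negligible} if $\pr(\|R\|>z)=o\{\F(z)\}$. A finite sum of negligible vectors is negligible. Finally, let $s_z(x)=\mathrm{sign}(x)1_{\{|x|>z\}}$.

\subsection{Preparations}
\begin{Lem}\label{Lem:resample}
Let $X_0^B$ be obtained from $X_0$ by redrawing $e_{-k}$ for all $k$ in a set $B$. Then for $z\ge y$,
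\[
\E|s_z(X_0)-s_z(X_0^B)|\le 2\F(z)\sum_{k\in B}\theta_y(k).
\]
\end{Lem}
\begin{proof}
For $B=\{k\}$, exchangeability shows that the left side is twice the numerator in \eqref{eq:theta}. For finite $B$, redraw one innovation at a time. For infinite $B$, note that $s_z(X_0)$ is an $L^1$ limit of functions of finitely many innovations, so that $s_z(X_0^{B\cap[0,n]})\to s_z(X_0^B)$ in $L^1$.
\end{proof}

\begin{Lem}\label{Lem:AC}
If $H(z)\F(z)\to0$, then
\[
\lim_{r\to\infty}\limsup_{z\to\infty}\ \pr\Big(\max_{r<|h|\le H(z)}|X_h|>z\ \Big|\ |X_0|>z\Big)=0.
\]
\end{Lem}
\begin{proof}
Let $\ell\le r$. By Lemma \ref{Lem:resample} and Fubini's theorem, some event $G\in\sigma(e_{-\ell},\ldots,e_0)$ differs from $\{|X_0|>z\}$ by probability at most $2\tau_y(\ell)\F(z)$. For $h<-r$, $X_h$ is independent of $G$. For $h>r$, redrawing $e_{-\ell},\ldots,e_0$ in $X_h$ gives
\[
\pr(G,|X_h|>z)\le \pr(G)\F(z)+2\F(z)\sum_{k=h}^{h+\ell}\theta_y(k).
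\]
Hence the $\limsup$ is at most $2\tau_y(\ell)+2(\ell+1)\tau_y(r)$. Let $r\to\infty$ and then $\ell\to\infty$.
\end{proof}

The next observation connects the TAS measure with the shape of a cluster. An event that comes as a surprise at time zero can account for little more than a fraction $\theta_z(k)$ of the exceedances at time $k$.

\begin{Lem}\label{Lem:surprise}
If $A\in\cl F_0$ and $\pr(A\mid\cl F_{-1})\le\delta$, then for all $k\in\bb Z$ and $z\ge0$,
\[
\pr(A,\ |X_k|>z)\le\{\theta_z(k)+\delta\}\F(z).
\]
\end{Lem}
\begin{proof}
Given $\cl F_{-1}$, the variable $X_k^*$ is independent of $A$. So $\pr(A,|X_k^*|>z)\le\delta\F(z)$. Also $\pr(|X_k^*|\le z<|X_k|)\le\theta_z(k)\F(z)$.
\end{proof}

The two terms in the following bound are those of the Chen--Stein method \citep{AGG}, and its proof uses local resampling, as in \citet{MT}. What matters for us is that the bound holds for each index separately and involves only later indices.

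\begin{Lem}\label{Lem:couple}
Let $\omega$ have independent coordinates. For $1\le a\le N$, let $\eta_a=f_a(\omega)$ be a finite-valued random vector that depends only on the coordinates in a set $W_a$. There is a coupling with independent variables $\tilde\eta_a$, each distributed as $\eta_a$, such that for every $a$,
\[
\pr(\tilde\eta_a\ne\eta_a)\le2\sum_{b>a:\,W_b\cap W_a\ne\emptyset}\big\{\pr(\eta_a\ne0,\eta_b\ne0)+\pr(\eta_a\ne0)\pr(\eta_b\ne0)\big\}.
\]
\end{Lem}
\begin{proof}
Take independent copies $\omega^0,\omega_1',\ldots,\omega_N'$ of $\omega$, and set $\tilde\eta_a=f_a(\omega_a')$. At step $a$, exchange the coordinates in $W_a$ between $\omega^{a-1}$ and $\omega'_a$, unless $f_a$ vanishes at both. Let $\omega^a$ be the resulting version of $\omega^{a-1}$. The condition for an exchange is invariant under the exchange. Each step is therefore an involution that preserves the product law, and every $\omega^a$ is distributed as $\omega$. Moreover $f_a(\omega^a)=\tilde\eta_a$. Realize $\omega$ as $\omega^N$.

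A step $b>a$ changes the value of $f_a$ only if $W_b$ meets $W_a$, an exchange takes place, and $f_a$ is nonzero before or after it. By the involution property, this has probability at most
\[
2\pr\big(f_a(\omega^{b-1})\ne0,\ \{f_b(\omega^{b-1})\ne0\}\cup\{f_b(\omega_b')\ne0\}\big).
\]
Since $\omega_b'$ is independent of $\omega^{b-1}$, summing over $b$ proves the claim.
\end{proof}

We also need a form of the classical single big jump principle.

\begin{Lem}\label{Lem:jump}
Let $V_j$ be independent random vectors in $\bb R^d$ with $\pr(\|V_j\|>z)\le c_j\F(z)$ for all $z\ge0$, where $\sum_jc_j\le C<\infty$. Then for $z\ge1$, with $c$ depending only on $C$ and $\F$,
\begin{equation}\label{eq:jump}
\pr\Big(\sum_j\|V_j\|>z\Big)\le c\F(z)\sum_jc_j,\qquad
\pr\Big(\sum_j\|V_j\|-\max_j\|V_j\|>z\Big)\le c\F(z)^2.
\end{equation}
If $W-\sum_jV_j$ is negligible, and $\psi$ is Lipschitz and vanishes on $\{\|x\|\le\eps\}$ for some $\eps>0$, then
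\begin{equation}\label{eq:psi}
\E\Big[1\wedge\Big|\psi(W/z)-\sum_j\psi(V_j/z)\Big|\Big]=o\{\F(z)\},
\end{equation}
uniformly over such $\psi$ with a given $\eps$ and a given Lipschitz constant.
\end{Lem}
\begin{proof}
The number $N$ of nonzero terms is a sum of independent indicators with mean at most $C$, so all its moments are bounded in terms of $C$. On the first event in \eqref{eq:jump}, some $\|V_j\|$ exceeds $z/(1+N_j)$, where $N_j\le N$ counts the other nonzero terms and is independent of $V_j$. The probability is thus at most $\sum_jc_j\E\F\{z/(1+N)\}$, and \eqref{eq:potter} applies. On the second event, two terms exceed $z/(1+N_{jj'})$, where $N_{jj'}$ counts the nonzero terms other than these two. The same argument gives the second bound.

Let $V$ be a term of largest norm and let $\delta<\eps/4$. Outside an event of probability $o\{\F(z)\}$, the other terms have total norm at most $\delta z$, and $\|W-V\|\le2\delta z$. The difference in \eqref{eq:psi} is then at most $c\delta1_{\{\|V\|>\eps z/2\}}$, whose mean is at most $c\delta\F(z)$. Let $\delta\to0$.
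\end{proof}

\subsection{The Decomposition}
\begin{Thm}\label{Thm:main}
Suppose that $\F$ is regularly varying with negative index and that $(X_i)$ is $\mathrm{TAS}_1$. On an enlarged probability space there are i.i.d.\ finitely supported random sequences $\xi_j=(\xi_j(k))_{k\ge0}$, $j\in\bb Z$, such that $(X_i,\xi_i)_{i\in\bb Z}$ is stationary and the following hold.
\begin{enumerate}[(a)]
\item For all $k,z\ge0$ we have $\pr(|\xi_0(k)|>z)\le2\theta(k)\F(z)$. Moreover
\[
\limsup_{z\to\infty}\pr(|\xi_0(k)|>z)/\F(z)\le\theta(k).
\]
\item The sum $\sum_k\xi_{i-k}(k)$ has finitely many nonzero terms, and the remainder $R_i=X_i-\sum_k\xi_{i-k}(k)$ is negligible.
\item Let $M_i$ be the first term of largest modulus in this sum. Then $X_i-M_i$ is negligible. If $(X_i)$ is $\mathrm{TAS}_q$, so is $(M_i)$, with the $\xi_j$ as innovations.
\end{enumerate}
If $X_0\ge0$, the $\xi_j(k)$ can be taken nonnegative.
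\end{Thm}

\begin{proof}
We cut out the clusters in each dyadic band of heights, date each cluster by a surprise, and make the dated clusters independent. Put $p_m=\F(2^m)$ and $\ell_m=\lfloor\sqrt m\rfloor$. By \eqref{eq:potter},
\begin{equation}\label{eq:geom}
p_{m'}\le c\,2^{-(m'-m)\nu/2}p_m,\qquad m'\ge m.
\end{equation}

\noindent\emph{Step 1: local approximation.}
For a positive integer $\beta$, consider the rounding
\[
[x]_{m}=\frac{2^m}{\beta}\sum_{u=1}^{2\beta}s_{u2^m/\beta}(x).
\]
It satisfies $|[x]_m|\le|x|$, and $|x-[x]_m|\le2^m/\beta$ when $|x|\le2^{m+1}$. For $v\in\{2^m,2^{m+1}\}$ we have $|[x]_m|\ge v$ if and only if $|x|>v$.

For fixed $\beta$, Lemma \ref{Lem:resample} shows that redrawing all innovations at lags beyond $\ell_m$ changes $[X_0]_m$ with probability $o(p_m)$. This remains true if $\beta=\beta_m\to\infty$ slowly enough, and we fix such a sequence. Freezing the redrawn innovations at suitable values gives a stationary sequence $(Y_i^m)_i$, with $Y_i^m$ a function of $e_{i-\ell_m},\ldots,e_i$, such that
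\[
\pr(Y_0^m\ne[X_0]_m)=\eps_mp_m,\qquad \eps_m\to0.
\]
It takes values in the range of the rounding, and can be taken nonnegative if $X_0\ge0$. From now on $m\ge m_0$, where $m_0\ge2$ is so large that $\eps_m\le1$ and $2p_m<1$. In particular $\pr(|Y_0^m|\ge2^m)\le2p_m$.

Call $j$ an \emph{$m$-peak} of a sequence $(v_i)$ if
\[
|v_j|\ge2^m,\qquad \max_{j-m\le i<j}|v_i|<2^m,\qquad \max_{j\le i\le j+m}|v_i|<2^{m+1}.
\]
Distinct $m$-peaks are more than $m$ apart, so at most two lie within distance $m$ of any site. The \emph{cluster at $j$} is $(v_{j+h})_{|h|\le m}$ if $j$ is an $m$-peak, and is $0$ otherwise. We call its coordinate $h$ its entry at time $j+h$. Let $\zeta_{j,m}$ and $\eta_{j,m}$ be the clusters at $j$ of $([X_i]_m)_i$ and $(Y_i^m)_i$, respectively.

If $\zeta_{j,m}\ne\eta_{j,m}$, then $j$ is a peak of one of the two sequences and lies within distance $m$ of a site where they differ. Each such site accounts for at most four $j$. By stationarity,
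\begin{equation}\label{eq:zeta}
\pr(\zeta_{0,m}\ne\eta_{0,m})\le4\eps_mp_m.
\end{equation}

\noindent\emph{Step 2: dating the clusters.}
Fix $j,m$ and put $\pi_t=\pr(|Y_j^m|\ge2^m\mid\cl F_t)$. We have $\pi_{j-\ell_m-1}\le2p_m$. On $\{\eta_{j,m}\ne0\}$ we have $\pi_j=1$, and almost surely all $\pi_t$ are positive. Hence on this event at least one of
\[
A_{j,m,d}=\{\pi_{j-d}\ge K_m\pi_{j-d-1}>0\},\qquad 0\le d\le\ell_m,
\]
occurs, where $K_m=(2p_m)^{-1/(\ell_m+1)}\ge e^{c\sqrt m}$. Let $\eta_{j,m,d}=\eta_{j,m}$ if $d$ is the least index for which $A_{j,m,d}$ occurs, and let $\eta_{j,m,d}=0$ otherwise. This variable depends only on the innovations in $[j-2m,j+2m]$. We regard $j-d$ as the date of the cluster.

Since $(\pi_t)$ is a martingale, $\pr(A_{j,m,d}\mid\cl F_{j-d-1})\le1/K_m$. The events
\[
A_t^m=\bigcup_{m'\ge m}\ \bigcup_{d\le\ell_{m'}}A_{t+d,m',d}\in\cl F_t
\]
therefore satisfy
\begin{equation}\label{eq:delta}
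\pr(A_t^m\mid\cl F_{t-1})\le\delta_m:=\sum_{m'\ge m}(\ell_{m'}+1)/K_{m'},\qquad m\delta_m\to0.
\end{equation}

\noindent\emph{Step 3: making the clusters independent.}
We construct independent variables $\tilde\eta_{j,m,d}$, each distributed as $\eta_{j,m,d}$ and jointly stationary in $j$ with the innovations, such that
\begin{equation}\label{eq:tilde}
\sum_d\pr(\tilde\eta_{0,m,d}\ne\eta_{0,m,d})=o(p_m).
\end{equation}
Apply Lemma \ref{Lem:couple} to finitely many triples, ordered so that $m$ is nondecreasing. Enlarge the bound for $(j,m,d)$ by summing over all other triples $(j',m',d')$ with $m'\ge m$ and $|j'-j|\le4m'$. The enlarged bounds are shift invariant. The two arrays take values in a compact product of finite sets, so a weak limit gives a coupling of the full arrays that satisfies all the bounds. A weak limit of averages over shifts makes it stationary. Finally, draw the innovations from their conditional law given the array $\eta$, conditionally independently of $\tilde\eta$.

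For given $(j,m)$, at most one $\eta_{j,m,d}$ is nonzero. So the left side of \eqref{eq:tilde} is at most
\[
c\,p_m\sum_{m'\ge m}m'p_{m'}+2\sum_{\substack{m'\ge m,\ |j|\le4m'\\ (j,m')\ne(0,m)}}\pr(\eta_{0,m}\ne0,\ \eta_{j,m'}\ne0).
\]
The first term is $o(p_m)$ by \eqref{eq:geom}. We split the second into three parts.
\begin{itemize}
\item The terms with $m'>2m$ contribute at most $c\sum_{m'>2m}m'p_{m'}=o(p_m)$.
\item If $m'\le2m$ and $|j|>m$, then $Y_0^m$ and $Y_j^{m'}$ are independent, because $\ell_{m'}\le m$. These terms are bounded by a multiple of the first term.
\item If $m'\le2m$ and $|j|\le m$, the event forces $m'>m$, $|Y_j^m|<2^{m+1}$ and $|Y_j^{m'}|\ge2^{m'}$. One of the two approximations at site $j$ is then wrong. At most two $m$-peaks lie within distance $m$ of a site, so by stationarity the sum over $|j|\le m$ is at most $2\min(2p_{m'},\ \eps_mp_m+\eps_{m'}p_{m'})$. The sum over $m'$ is $o(p_m)$ by \eqref{eq:geom} and dominated convergence.
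\end{itemize}
This proves \eqref{eq:tilde}.

\medskip\noindent\emph{Step 4: the shocks and their tails.}
For each $t$, only finitely many of the $\tilde\eta_{t+d,m,d}$ are nonzero, since $\sum_mp_m<\infty$. Select the nonzero one with the lexicographically largest $(m,d)$, and let $\xi'_t(k)$, $k\ge0$, be its entry at time $t+k$. Set $\xi'_t(k)=0$ if there is no such cluster or entry. Different $t$ use disjoint sets of triples, so the $\xi_t'$ are i.i.d.

Let $m(z)$ be the least $m$ with $2^{m+1}>z$. Only bands $m\ge m(z)$ have entries of modulus above $z$, and $\sum_{m\ge m(z)}p_m\le c\F(z)$. By \eqref{eq:zeta}, \eqref{eq:tilde} and stationarity,
\[
\sum_{m\ge m(z)}\sum_d\pr\big(\tilde\eta_{d,m,d}\ne\eta_{d,m,d}\ \text{ or }\ \eta_{d,m,d}\notin\{0,\zeta_{d,m}\}\big)=o\{\F(z)\}.
\]
Outside these events, $|\xi_0'(k)|>z$ implies that $A_0^{m(z)}$ occurs and that $\xi'_0(k)=[X_k]_m$ for some $m$, whence $|X_k|>z$. Lemma \ref{Lem:surprise} and \eqref{eq:delta} now give, for each $k$,
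\begin{equation}\label{eq:upper}
\limsup_{z\to\infty}\frac{\pr(|\xi_0'(k)|>z)}{\F(z)}\le\theta(k),\qquad
\pr(|\xi'_{-k}(k)|>z\ge|X_0|)=o\{\F(z)\}.
\end{equation}

\noindent\emph{Step 5: most exceedances are matched.}
We claim that
\begin{equation}\label{eq:match}
\lim_{L\to\infty}\limsup_{z\to\infty}\ \pr\Big(\min_{0\le k\le L}|\xi'_{-k}(k)-X_0|>z/2\ \Big|\ |X_0|>z\Big)=0.
\end{equation}
Fix $\delta>0$. By Lemma \ref{Lem:AC} and regular variation we can choose $r$, and then $K$, so that for large $z$ the event
\[
\max_{|h|\le r}|X_h|\le Kz,\qquad \max_{r<|h|\le(\log z)^2}|X_h|\le z/2
\]
has conditional probability at least $1-\delta$ given $|X_0|>z$. Suppose that it occurs and that $|X_0|>z$. Define $m$ by $2^m<\max_{|h|\le r}|X_h|\le2^{m+1}$, and let $j$ be the first index in $[-r,r]$ with $|X_j|>2^m$. Then $z/2<2^m<Kz$. For large $z$ it follows that $j$ is an $m$-peak of $([X_i]_m)_i$, and that the entry of $\zeta_{j,m}$ at time $0$ is within $Kz/\beta_m\le z/2$ of $X_0$.

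By \eqref{eq:zeta} and \eqref{eq:tilde}, outside an event of probability $o\{\F(z)\}$ there is a $d$ with $\tilde\eta_{j,m,d}=\eta_{j,m,d}=\zeta_{j,m}$. Its date $t=j-d$ satisfies $|t|\le r+\ell_m\le m(z)$, and $A_t^{m(z)}$ occurs. By Lemma \ref{Lem:surprise}, the probability that this happens with $t\notin[-L,0]$ is at most
\[
\big[\tau_y(L)+\{2m(z)+1\}\delta_{m(z)}\big]\F(z).
\]
By independence, the probability that some $t\in[-L,0]$ is the date of two nonzero $\tilde\eta$ in bands at least $m(z)$ is $O\{\F(z)^2\}$. In all remaining cases $\xi'_t(-t)$ is the entry of $\zeta_{j,m}$ at time $0$. So the $\limsup$ in \eqref{eq:match} is at most $\delta+\tau_y(L)$, which proves the claim.

\medskip\noindent\emph{Step 6: conclusion.}
Fix $L$. Outside an event of probability $O\{\F(z)^2\}$, at most one of the independent terms $\xi'_{-k}(k)$, $k\le L$, has modulus above $z/(2L+2)$. Use \eqref{eq:match} when $|X_0|>z$, and the second part of \eqref{eq:upper} when $|X_0|\le z$. This gives
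\begin{equation}\label{eq:finiteL}
\lim_{L\to\infty}\limsup_{z\to\infty}\ \pr\Big(\Big|X_0-\sum_{k\le L}\xi'_{-k}(k)\Big|>3z\Big)\Big/\F(z)=0.
\end{equation}
If $\theta(k)=0$, put $\xi_t(k)=0$. Otherwise choose $z_k$ such that $\pr(|\xi_0'(k)|>z)\le2\theta(k)\F(z)$ for $z\ge z_k$, and put $\xi_t(k)=\xi_t'(k)1_{\{|\xi_t'(k)|>z_k\}}$. Then (a) holds, and its case $z=0$ shows that the sum in (b) has finitely many nonzero terms. Each $\xi_0(k)-\xi_0'(k)$ is negligible. By \eqref{eq:jump}, $\pr(\sum_{k>L}|\xi_{-k}(k)|>z)\le c\tau_y(L)\F(z)$. Together with \eqref{eq:finiteL}, these facts prove (b).

The second bound in \eqref{eq:jump} shows that $X_0-M_0$ is negligible, so $\pr(|M_0|>z)\sim\F(z)$. If $|M_k|>z$, redrawing $\xi_0$ can change $M_k$ only when the old or the new value of $\xi_0(k)$ has modulus above $z$. The numerator in \eqref{eq:theta} for $(M_i)$ is therefore at most
\begin{equation}\label{eq:M}
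\pr(|\xi_0(k)|>z)\{1+\pr(|M_0|>z)\}.
\end{equation}
With (a), this proves (c).
\end{proof}

\begin{Rem}
The shocks $\xi_j$ are newly constructed, and are not claimed to be functions of the corresponding $e_j$. For example, the theorem applies to $X_i=|e_i-e_{i-1}|^{-1}$ with uniform innovations, where no value of a single innovation makes an exceedance likely.
\end{Rem}

\section{Extension to Continuous Marginals}\label{sec:mono}
As in Section 6 of \citet{BZ}, a monotone transform removes the need for heavy tails.

\begin{Cor}\label{Cor:mono}
Let $X_i=g(e_i,e_{i-1},\ldots)$ have a continuous distribution function $G$ with upper end point $x^*\le\infty$. Suppose that for some $y<x^*$,
\[
\sum_{k\ge0}\ \sup_{y\le z<x^*}\pr(X_k^*\le z\mid X_k>z)<\infty.
\]
Then there are i.i.d.\ random sequences $\chi_j$, jointly stationary with $(X_i)$, such that the moving maximum $W_i=\max_{k\ge0}\chi_{i-k}(k)$ satisfies
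\[
\pr(\{X_0>z\}\,\triangle\,\{W_0>z\})=o\{\pr(X_0>z)\},\qquad z\uparrow x^*.
\]
\end{Cor}
\begin{proof}
The series $V_i=1/\{1-G(X_i)\}$ is standard Pareto. With $v=1/\{1-G(z)\}$, the events $\{V_i>v\}$ and $\{X_i>z\}$ agree almost surely, so $(V_i)$ is $\mathrm{TAS}_1$. Apply Theorem \ref{Thm:main} to it. Part (c) gives $\pr(\{V_0>v\}\triangle\{M_0>v\})=o(1/v)$. Let $\phi(u)=\inf\{x:G(x)\ge1-1/(u\vee2)\}$ and $\chi_j(k)=\phi(\xi_j(k))$. Then $W_0=\phi(M_0)$, and for $v\ge2$ we have $\phi(u)>z$ if and only if $u>v$.
\end{proof}

\section{Application: Limit Theorems for Extremes and Sums}\label{sec:limit}
Throughout this section $(X_i)$ is $\mathrm{TAS}_1$ and \emph{jointly regularly varying} with index $\nu>0$. That is, $\F$ is regularly varying with index $-\nu$, and
\begin{equation}\label{eq:JR}
\lim_{z\to\infty}\E\psi(X_0/z,\ldots,X_h/z)/\F(z)
\end{equation}
exists for every $h\ge0$ and every bounded Lipschitz $\psi$ that vanishes near the origin. These limits determine a shift-invariant measure $\Lambda$ on $\bb R^{\bb Z}\setminus\{0\}$, called the tail measure \citep{KS}. Let $a_n$ satisfy $n\F(a_n)\to1$, and let $\xi_j$ be as in Theorem \ref{Thm:main}.

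\subsection{Extremal Clusters}
A \emph{causal cluster} is a random sequence $Q=(Q_k)_{k\ge0}$ with $\sum_k\E|Q_k|^\nu=1$. Sequences indexed by $k\ge0$ are extended by zero to $k<0$. We say that $Q$ \emph{generates} $\Lambda$ if
\begin{equation}\label{eq:gen}
\Lambda=\sum_{j\in\bb Z}\mu\{x:(x_{i-j})_{i\in\bb Z}\in\cdot\},\qquad\text{where}\quad \mu=\int_0^\infty\pr(rQ\in\cdot\,)\,\nu r^{-\nu-1}dr.
\end{equation}

\begin{Thm}\label{Thm:class}
\begin{enumerate}[(a)]
\item The tail measure of a jointly regularly varying $\mathrm{TAS}_1$ series is generated by a causal cluster with $\E|Q_k|^\nu\le\theta(k)$ for every $k$.
\item Every causal cluster generates the tail measure of a jointly regularly varying series for which $\theta_y(k)\le\{1+o(1)\}\E|Q_k|^\nu$ as $y\to\infty$, uniformly in $k$.
\end{enumerate}
Hence for $q\ge1$, the tail measures of jointly regularly varying $\mathrm{TAS}_q$ series are exactly those generated by causal clusters with $\sum_k(\E|Q_k|^\nu)^{1/q}<\infty$.
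\end{Thm}
\begin{proof}
(a) Consider $\mu_z=\pr(\xi_0/z\in\cdot)/\F(z)$, $z\ge1$, on the space of nonzero sequences that tend to zero, with the supremum norm. Convergence of such measures will mean convergence of the integrals of bounded continuous functions that vanish near $0$. By Theorem \ref{Thm:main}(a) and \eqref{eq:potter},
\[
\mu_z(|x_k|>u)\le c\,\theta(k)\max(u^{-\nu/2},u^{-\nu-1}).
\]
Since $\sum_k\theta(k)<\infty$, the masses $\mu_z(\|x\|>u)$ are bounded for each $u>0$. Also, we can choose $u_k\to0$ so that the complement of the compact set $\{|x_k|\le u_k\text{ for all }k\}$ has uniformly small mass. By Prokhorov's theorem and a diagonal argument, the $\mu_z$ and their averages form a relatively compact family.

Apply \eqref{eq:psi} with $W=(X_0,\ldots,X_h)$ and $V_j=(\xi_j(i-j))_{0\le i\le h}$. If $N$ counts the $V_j$ of norm above $\eps z$, then $\E[N;N\ge2]=O\{\F(z)^2\}$. Thus for $\psi$ as in \eqref{eq:JR},
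\[
\E\psi(W/z)=\sum_j\E\psi(V_j/z)+o\{\F(z)\}.
\]
By dominated convergence in $j$, every limit point $\mu$ of $\mu_z$ satisfies the first identity in \eqref{eq:gen}. So does every limit point of $T^{-1}\int_T^{2T}\mu_{e^t}\,dt$ as $T\to\infty$.

Fix a limit point $\mu$ of the second kind. Since $\mu_z(uB)=\mu_{uz}(B)\F(uz)/\F(z)$, it is homogeneous: $\mu(uB)=u^{-\nu}\mu(B)$. Let $\vartheta=\mu(\|x\|>1)$, and let $Q$ have the law of $\vartheta^{1/\nu}x/\|x\|$ under $\mu(\cdot\mid\|x\|>1)$. Polar decomposition gives the second identity in \eqref{eq:gen}. Finally, $\E|Q_k|^\nu=\mu(|x_k|>1)\le\theta(k)$ by Theorem \ref{Thm:main}(a), and these numbers sum to $\Lambda(|x_0|>1)=1$.

(b) Take i.i.d.\ shocks distributed as $PQ$, where $P$ is independent of $Q$ and $\pr(P>z)=z^{-\nu}$ for $z\ge1$. Then $z^\nu\pr(P|Q_k|>z)$ increases to $\E|Q_k|^\nu$. Define $M_i$ from these shocks as in Theorem \ref{Thm:main}(c); the terms tend to zero almost surely, so a largest one exists. Form the vectors $V_j$ as above. For each $\delta>0$, outside an event of probability $O(z^{-2\nu})$, at most one $V_j$ has norm above $\delta z$, and $(M_0,\ldots,M_h)$ is within $2\delta z$ of the largest $V_j$. It follows that $\pr(|M_0|>z)\sim z^{-\nu}$ and that the tail measure is \eqref{eq:gen}. The bound on $\theta_y(k)$ follows from \eqref{eq:M}.
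\end{proof}

From now on $Q$ and $\mu$ are those constructed in part (a). The next lemma reduces sums over the series to sums of independent variables.

\begin{Lem}\label{Lem:transfer}
Let $f(t,u)$ be Lipschitz on $[0,1]\times\bb R$ and vanish for $|u|\le\eps$, where $\eps>0$. As $n,z\to\infty$,
\begin{equation}\label{eq:transfer}
\E\Big[1\wedge\Big|\sum_{i=1}^nf\Big(\frac in,\frac{X_i}z\Big)-\sum_{j=1}^n\sum_{k\ge0}f\Big(\frac jn,\frac{\xi_j(k)}z\Big)\Big|\Big]=o\{n\F(z)\}.
\end{equation}
If $t$ is fixed and $\Phi(x)=\phi\{\sum_kf(t,x_k)\}$, with $\phi$ bounded and continuous and $\phi(0)=0$, then
\begin{equation}\label{eq:Phi}
\E\Phi(\xi_0/z)/\F(z)\to\int\Phi\,d\mu .
\end{equation}
\end{Lem}
\begin{proof}
The function $1\wedge|\cdot|$ is subadditive. By \eqref{eq:psi}, we may replace each $f(i/n,X_i/z)$ by $\sum_kf(i/n,\xi_{i-k}(k)/z)$. For each $k$, there are at most $2(k\wedge n)$ indices $j$ such that exactly one of $j$ and $j+k$ lies in $[1,n]$. When both do, the time argument changes by $k/n$. The remaining error is thus at most $c\F(z)\sum_k(k\wedge n)\theta(k)=o\{n\F(z)\}$, which proves \eqref{eq:transfer}.

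Let $x_{\ge j}$ be $x$ with its coordinates before $j$ set to zero. Then $\Phi(x)=\sum_j\{\Phi(x_{\ge j})-\Phi(x_{\ge j+1})\}$, and the $j$th term vanishes unless $|x_j|>\eps$. Hence every measure satisfying the first identity in \eqref{eq:gen} gives $\Phi$ the same integral, namely $\int\{\Phi(x_{\ge0})-\Phi(x_{\ge1})\}d\Lambda$. This applies to $\mu$ and to all limit points of $\mu_z$, and \eqref{eq:Phi} follows.
\end{proof}

\begin{Cor}\label{Cor:pp}
Let $(X_i)$ be jointly regularly varying and $\mathrm{TAS}_1$. On $[0,1]\times(\bb R\setminus\{0\})$,
\[
\sum_{i=1}^n\delta_{(i/n,\,X_i/a_n)}\ \Rightarrow\ \sum_{l\ge1}\sum_{k\ge0}\delta_{(U_l,\ \Gamma_l^{-1/\nu}Q_k^{(l)})}.
\]
Here $(\Gamma_l)$ is a unit-rate Poisson process on $(0,\infty)$, the $U_l$ are uniform, the $Q^{(l)}$ are copies of $Q$, and all these are independent. The extremal index of $(|X_i|)$ is $\vartheta=\E\|Q\|^\nu>0$. If the series is $\mathrm{TAS}_q$ with $q>1$, then
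\[
\vartheta\ge\Theta_q^{-q/(q-1)}.
\]
\end{Cor}
\begin{proof}
Let $f\ge0$ be as in Lemma \ref{Lem:transfer}. By \eqref{eq:transfer} and independence, the Laplace functional at $f$ is $\prod_{j\le n}\E\exp\{-\sum_kf(j/n,\xi_0(k)/a_n)\}+o(1)$. By \eqref{eq:Phi} and equicontinuity in $t$, it tends to
\[
\exp\Big[-\int_0^1\!\!\int\big\{1-e^{-\sum_kf(t,x_k)}\big\}\,\mu(dx)\,dt\Big],
\]
which is the Laplace functional of the stated limit. In particular $\pr(\max_{i\le n}|X_i|\le ua_n)\to\exp(-\vartheta u^{-\nu})$. The numbers $w_k=\E|Q_k|^\nu$ satisfy $w_k\le\vartheta$ and $w_k\le\theta(k)$, so $1=\sum_kw_k\le\vartheta^{1-1/q}\Theta_q$.
\end{proof}

\begin{Rem}
Under $\mathrm{TAS}_2$ the bound reads $\vartheta\ge\Theta_2^{-2}$. For every $q>1$ it is attained by the moving maximum of $L$ consecutive i.i.d.\ Fr\'echet variables, which has $\vartheta=1/L$ and $\Theta_q=L^{1-1/q}$.
\end{Rem}

\subsection{Stable Limits and Large Deviations}
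\begin{Ass}\label{Ass:sums}
The series is jointly regularly varying with index $\nu$. For some fixed $y\ge0$ and $q\ge1$ we have $\Theta_{y,q}<\infty$, and one of the following holds:
\begin{enumerate}[(I)]
\item $q>\nu$;
\item $q=\nu>1$, and $z^\nu\F(z)\le c\,x^\nu\F(x)$ for $1\le z\le x$.
\end{enumerate}
\end{Ass}
Case (II) covers $\F(z)\sim cz^{-\nu}$. Let $T_u(x)=\int_0^us_z(x)\,dz$, which clips $x$ to $[-u,u]$. Since $\Theta_{y,q}$ says nothing about fluctuations inside $[-y,y]$, we sum the excesses over $y$:
\[
S_n=\sum_{i=1}^n\{X_i-T_y(X_i)\},\qquad b_n=n\,\E T_{a_n}\{X_0-T_y(X_0)\}.
\]
When $y=0$, this is the ordinary partial sum.

\begin{Thm}\label{Thm:sums}
Under Assumption \ref{Ass:sums} we have $\E(\sum_k|Q_k|)^\nu<\infty$. Let $c_\pm=\E(\sum_kQ_k)_\pm^\nu$.
\begin{enumerate}[(a)]
\item If $\nu<2$, then $(S_n-b_n)/a_n$ converges in distribution to a $\nu$-stable law whose L\'evy measure gives mass $c_+u^{-\nu}$ to $(u,\infty)$ and $c_-u^{-\nu}$ to $(-\infty,-u)$. The limit is constant if $c_+=c_-=0$.
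\item Let $x_n/a_n\to\infty$. If $\nu\ge2$, assume also that
\begin{equation}\label{eq:range}
n\,\E(X_0^2\wedge x_n^2)\,(\log x_n)/x_n^2\to0,
\end{equation}
which for $\nu>2$ means $x_n/(n\log n)^{1/2}\to\infty$. Then
\[
\sup_{x\ge x_n}\left|\frac{\pr\{\pm(S_n-b_n)>x\}}{n\F(x)}-c_\pm\right|\to0.
\]
\end{enumerate}
\end{Thm}

The series of excesses has tail $\F(y+z)\sim\F(z)$, and its TAS measure at level $0$ is $\theta_y$. It satisfies the decomposition \eqref{eq:wold} with the same shocks. We may therefore assume $y=0$ in the proofs.

The main step is to control the small values. We use the inequality of \citet{Fin}: if $G_1,\ldots,G_n\ge0$ are functions of finitely many independent random elements, each of which enters at most $L$ of the $G_i$, then
\begin{equation}\label{eq:finner}
\E\prod_iG_i\le\prod_i(\E G_i^L)^{1/L}.
\end{equation}
Tail bounds for such families appear in \citet{GLSS}. We combine \eqref{eq:finner} with couplings of the kind used by \citet{BHS}, and with a telescoping sum of approximations as in \citet{LXW}.

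\begin{Pro}\label{Pro:small}
Suppose that Assumption \ref{Ass:sums} holds with $y=0$. Let $x_n=a_n$ if $\nu<2$, and let $x_n$ be as in Theorem \ref{Thm:sums}(b) if $\nu\ge2$. For every $\delta>0$,
\[
\lim_{\eps\downarrow0}\ \limsup_{n\to\infty}\ \sup_{x\ge x_n}\frac{\pr\big(|\sum_{i=1}^n\{T_{\eps x}(X_i)-\E T_{\eps x}(X_0)\}|>2\delta x\big)}{n\F(x)}=0.
\]
\end{Pro}
\begin{proof}
If $\nu<1$, Markov's inequality and Karamata's theorem bound the $\limsup$ by $c\eps^{1-\nu}$. Let $\nu\ge1$, so that $q>1$. By lowering $q$ if necessary, assume $q<2$ when $\nu<2$. In both cases of Assumption \ref{Ass:sums},
\begin{equation}\label{eq:P}
\F(z)\le c\,(x/z)^q\F(x),\qquad 0<z\le x,\quad x\ge1.
\end{equation}
Below $\eps<1$, and constants do not depend on $\eps$, $n$, $x$ or $m$.

List the lags with $\theta_0(k)>0$ in decreasing order of $\theta_0(k)$. Let $B_m$ consist of the first $2^m-1$ of them. Put $t_0=1$, and for $m\ge1$ let $t_m$ be the $2^{m-1}$th value in the list. If the list is finite, we keep only the $m$ for which this value exists. By Cauchy condensation,
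\[
\lambda=\sum_m2^mt_m^{1/q}<\infty.
\]
Put $\rho_m=2^mt_m^{1/q}/\lambda$ and $\kappa=\delta/(8\lambda)$.

Give each $i$ its own independent copy of the innovation sequence. Let $U_i^m$ be $X_i$ with the innovations at lags outside $B_m$ taken from that copy. Set
\[
\Delta_i^0(z)=s_z(U_i^0)-\E s_z(X_0),\qquad \Delta_i^m(z)=s_z(U_i^m)-s_z(U_i^{m-1}),\quad m\ge1.
\]
These variables are centered and bounded by $2$. Lemma \ref{Lem:resample} gives $\E|\Delta_i^m(z)|\le2^{m+1}t_m\F(z)$. It also gives, in $L^1$,
\[
T_{\eps x}(X_i)-\E T_{\eps x}(X_0)=\sum_m\int_0^{\eps x}\Delta_i^m(z)\,dz.
\]
Split the $m$th integral at $u_m=x\min(\eps,\kappa t_m^{1/q})$. By \eqref{eq:P}, the upper parts satisfy
\[
\sum_{i=1}^n\sum_m\E\int_{u_m}^{\eps x}|\Delta_i^m(z)|\,dz\le c\,nx\F(x)\sum_{m:\ \kappa t_m^{1/q}<\eps}\rho_m .
\]
The last sum tends to zero with $\eps$, so Markov's inequality disposes of these parts. It remains to bound $\pr(|Z|>\delta x)$, where
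\[
Z=\sum_m\sum_{i=1}^nD_i^m,\qquad D_i^m=\int_0^{u_m}\Delta_i^m(z)\,dz.
\]

For fixed $m$, each innovation enters at most $2^m$ of the $D_i^m$, and each copied sequence enters only one. Put $G_m=2^mD_1^m/\rho_m=\lambda t_m^{-1/q}D_1^m$, so that $\E G_m=0$ and $|G_m|\le\delta x/4$. H\"older's inequality with weights $\rho_m$, followed by \eqref{eq:finner}, gives for all real $s$
\begin{equation}\label{eq:mgf}
\log\E e^{sZ}\le\sum_m\rho_m\frac n{2^m}\log\E e^{sG_m}\le\int(e^{sv}-1-sv)\,\Pi(dv),
\end{equation}
where $\Pi=n\sum_m\rho_m2^{-m}\pr(G_m\in\cdot)$. For $r\ge1$ we have $|D_1^m|^r\le r\int_0^{u_m}(2z)^{r-1}|\Delta_1^m(z)|\,dz$. Hence
\begin{equation}\label{eq:mom}
\int|v|^r\,\Pi(dv)\le c\,n\sum_m\rho_mt_m^{1-r/q}\int_0^{u_m}z^{r-1}\F(z)\,dz.
\end{equation}
If $r>q$, then \eqref{eq:P} turns this into
\begin{equation}\label{eq:mom2}
\int|v|^r\,\Pi(dv)\le c\,nx^r\F(x)\sum_m\rho_m\min(\kappa,\eps t_m^{-1/q})^{r-q}.
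\end{equation}

\noindent$\bullet$ Suppose $\nu<2$. The variable $Z$ is bounded and centered, so letting $s\to0$ in \eqref{eq:mgf} gives $\E Z^2\le\int v^2\,\Pi(dv)$. The sum in \eqref{eq:mom2}, with $r=2$, tends to zero with $\eps$ by dominated convergence. Chebyshev's inequality finishes the proof.

\medskip\noindent$\bullet$ Suppose $\nu\ge2$. Then $q\ge2$, and since $t_m\le1$, \eqref{eq:mom} gives $\int v^2\,\Pi(dv)\le cn\E(X_0^2\wedge x^2)$. Put $\alpha=n\F(x)$, which tends to zero uniformly in $x\ge x_n$. Take $r=q+1$ and $s=2\log(1/\alpha)/(\delta x)$. On the support of $\Pi$ we have $e^{s|v|}\le\alpha^{-1/2}$. From $e^w-1-w\le w^2+|w|^re^{|w|}$, \eqref{eq:mgf} and \eqref{eq:mom2},
\[
\log\E e^{\pm sZ}\le c\,\frac{n\E(X_0^2\wedge x^2)}{x^2}\log^2(1/\alpha)+c\,\alpha^{1/2}\log^r(1/\alpha).
\]
Now $\log(1/\alpha)\le c\log x$, and $x^{-2}\E(X_0^2\wedge x^2)\log x$ is regularly varying with index $-2$. By \eqref{eq:range}, the right side is $o\{\log(1/\alpha)\}$, uniformly in $x\ge x_n$. Since $e^{-s\delta x}=\alpha^2$, we obtain $\pr(|Z|>\delta x)\le2\alpha^{2-o(1)}=o(\alpha)$.
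\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:sums}]
Write $w_k=\E|Q_k|^\nu\le\theta(k)$ and $\|x\|_1=\sum_k|x_k|$. If $\nu\le1$, then $\E\|Q\|_1^\nu\le\sum_kw_k=1$. If $\nu>1$, Minkowski's inequality gives $\E\|Q\|_1^\nu\le(\sum_kw_k^{1/\nu})^\nu<\infty$, because $q\ge\nu$. Thus $\mu(\|x\|_1>u)=cu^{-\nu}$. Put $f_\eps(u)=u-T_\eps(u)$ and $\Sigma_\eps(x)=\sum_kf_\eps(x_k)$.

(a) For $0<\eps<1$, subtract from $(S_n-b_n)/a_n$ the centered sum of the $T_{\eps a_n}(X_i)/a_n$. What remains is
\[
\sum_{i=1}^nf_\eps(X_i/a_n)-n\E(T_1-T_\eps)(X_0/a_n).
\]
By Lemma \ref{Lem:transfer} and \eqref{eq:gen}, this converges in distribution to the law with characteristic exponent
\[
\Psi_\eps(t)=\int\Big\{e^{\mathrm it\Sigma_\eps(x)}-1-\mathrm it\sum_k(T_1-T_\eps)(x_k)\Big\}\mu(dx).
\]
On $\{\|x\|_1\le1\}$ the integrand is bounded by $t^2\|x\|_1^2$, which is integrable there since $\nu<2$. Elsewhere it is bounded by $2+|t|\sum_k(|x_k|\wedge1)$. If $\nu<1$, the last sum has integral $1/(1-\nu)$. If $\nu\ge1$, put $\gamma=\nu/q$, so that $\gamma\le1$ and $\gamma<\nu$. Polar coordinates and H\"older's inequality then give
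\[
\int_{\|x\|_1>1}\sum_k(|x_k|\wedge1)\,d\mu\le c\sum_k\E\big[\|Q\|_1^{\nu-\gamma}|Q_k|^\gamma\big]\le c\sum_kw_k^{1/q}<\infty.
\]
So $\Psi_\eps\to\Psi_0$ by dominated convergence. The L\'evy measure of $\Psi_0$ is the image of $\mu$ under $x\mapsto\sum_kx_k$, which has the stated tails. By Proposition \ref{Pro:small}, the subtracted sum tends to zero in probability as $n\to\infty$ and then $\eps\to0$. This proves (a).

(b) It suffices to treat the upper tail along an arbitrary sequence $z=z_n\ge x_n$. Then $n\F(z)\to0$. For fixed $\eps$,
\[
|n\E T_{\eps z}(X_0)-b_n|\le n\int_{a_n}^{\eps z}\F(u)\,du=o(z),
\]
by \eqref{eq:potter} and $z/a_n\to\infty$. The i.i.d.\ variables $\Sigma_\eps(\xi_j/z)$ are nonzero with probability $O\{\F(z)\}$, so two of the first $n$ are nonzero with probability $o\{n\F(z)\}$. Lemma \ref{Lem:transfer} therefore gives, for all but countably many $u>0$,
\[
\pr\Big\{\sum_{i=1}^nf_\eps(X_i/z)>u\Big\}\Big/\{n\F(z)\}\to\mu(\Sigma_\eps>u).
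\]
Since $|\Sigma_\eps(x)|\le\|x\|_1$, the right side tends to $c_+u^{-\nu}$ as $\eps\to0$, for every $u>0$. By Proposition \ref{Pro:small}, all limit points of $\pr(S_n-b_n>z)/\{n\F(z)\}$ thus lie between $c_+(1+3\delta)^{-\nu}$ and $c_+(1-3\delta)^{-\nu}$, for every $\delta<1/3$. Let $\delta\to0$.
\end{proof}

\begin{Rem}
When $y>0$, part (a) extends to the full sum $\sum_{i\le n}X_i$, centered by $b_n+n\E T_y(X_0)$, provided that the centered sum of the bounded variables $T_y(X_i)$ is $o_p(a_n)$. This is automatic for $\nu<1$. In part (b), $b_n$ may be replaced by $0$ if $\nu<1$ and by $\E S_n$ if $\nu>1$, since by Karamata's theorem the change is $O(a_n)$.
\end{Rem}

\section{Sharpness of the Exponents}\label{sec:sharp}
We first show that $\mathrm{TAS}_1$ cannot be weakened to $\mathrm{TAS}_q$ with $q<1$ in Corollary \ref{Cor:pp}.

\begin{Pro}
For every $\nu>0$ there is a jointly regularly varying series of index $\nu$ that is $\mathrm{TAS}_q$ for all $q<1$ and has extremal index zero.
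\end{Pro}
\begin{proof}
Let $\pr(e_0>z)=z^{-\nu}$ for $z\ge1$, and let $X_i=\max\{e_{i-k}:0\le k\le\log e_{i-k}\}$. Then
\[
\F(z)\sim\sum_{k\ge0}\{z\vee\exp(k)\}^{-\nu}\sim z^{-\nu}\log z.
\]
The series changes value only when a term enters or expires, so $\pr(X_0\ne X_1,\ X_0\vee X_1>z)\le2z^{-\nu}=o\{\F(z)\}$. This gives joint regular variation. The numerator in \eqref{eq:theta} is at most $\{z\vee\exp(k)\}^{-\nu}$. Treating $z\ge\exp(k/2)$ and $z<\exp(k/2)$ separately gives $\theta_2(k)=O(1/k)$. Finally, for every $u>0$,
\[
\pr\Big(\max_{1\le i\le n}X_i>ua_n\Big)\le\F(ua_n)+n(ua_n)^{-\nu}\to0.\qedhere
\]
\end{proof}

For sums with $\nu>1$, the condition $\sum_k\theta_y(k)^{1/\nu}<\infty$ is exact, in the sense that every summable profile violating it admits a counterexample.

\begin{Pro}
Let $\nu>1$, and let $w_k\ge0$ satisfy $\sum_kw_k=1$ and $\sum_kw_k^{1/\nu}=\infty$. There is a jointly regularly varying series with $\F(z)\sim z^{-\nu}$ and $\theta_0(k)\le w_k$ whose partial sums $S_n$ satisfy the following for all constants $b_n$ and $x_n$:
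\[
\sup_{x\ge x_n}\pr(S_n-b_n>x)/\{n\F(x)\}\to\infty,
\]
and $(S_n-b_n)/a_n$ is not tight.
\end{Pro}
\begin{proof}
Let $X_i=\max_kw_k^{1/\nu}e_{i-k}$, where $\pr(e_0\le z)=\exp(-z^{-\nu})$. This series is max-stable with the same Fr\'echet marginal, and hence jointly regularly varying. With $s=z^{-\nu}$,
\[
\pr(X_k^*\le z<X_k)=\exp(-s)\{1-\exp(-w_ks)\}\le w_ks\exp(-s)\le w_k\F(z).
\]
Put $\sigma_K=\sum_{k\le K}w_k^{1/\nu}$. Since $S_n\ge\max_{1\le j\le n}\sigma_{n-j}e_j$, for fixed $n$ we have
\[
\liminf_{x\to\infty}\pr(S_n-b_n>x)/\{n\F(x)\}\ge n^{-1}\sum_{K<n}\sigma_K^\nu.
\]
The right side diverges as $n\to\infty$, which proves the first claim.

For the second, choose $J$ uniformly from $\{1,\ldots,\lfloor n/2\rfloor\}$, and replace $e_J$ by an independent copy conditioned to exceed $a_n$. Let $S_n'$ be the new sum. The new innovations have density $N/\E N$ with respect to the old ones, where $N=\#\{1\le j\le n/2:e_j>a_n\}$. This density is bounded in $L^2$. Tightness of $(S_n-b_n)/a_n$ would thus imply tightness of $(S_n'-b_n)/a_n$, and so of $(S_n'-S_n)/a_n$. But $e_J\le a_n$ with probability tending to one, and then no observation decreases. On that event, for every fixed $K$,
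\[
(S_n'-S_n)/a_n\ge\sigma_K-a_n^{-1}\sum_{k=0}^KX_{J+k}=\sigma_K-o_p(1).
\]
Since $\sigma_K\to\infty$, this is a contradiction.
\end{proof}

\section{Conclusion}\label{sec:concl}
Tail adversarial stability is defined by redrawing one innovation at a time, yet it determines the first-order structure of the extremes. With a regularly varying or continuous marginal, a $\mathrm{TAS}_1$ series has, up to a negligible error, the exceedances of a causal moving maximum of independent random clusters. Once random coefficients are allowed, the linear and max-linear models of \citet{BZ} are thus representative of the whole class. Under joint regular variation the exponent $q$ also acquires a meaning: $q=1$ is the threshold for Poisson cluster limits, and $q=\nu$ is the threshold for sums with Pareto-like tails of index $\nu>1$. We have not treated sums at the endpoint $q=\nu=1$, or at $q=\nu$ with a general slowly varying factor. For $\nu>2$ we have also not reached deviations of the exact order $(n\log n)^{1/2}$, where the transition to Gaussian behavior occurs for independent summands \citep{Nag}.

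\setlength{\bibsep}{0mm}
\begin{thebibliography}{99}

\bibitem[Arratia et~al.(1989)]{AGG}
\textsc{Arratia, R., Goldstein, L. and Gordon, L.} (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{The Annals of Probability}, \textbf{17}, 9--25.

\bibitem[Bai and Zhang(2022)]{BZ}
\textsc{Bai, S. and Zhang, T.} (2022). Tail adversarial stability for regularly varying linear processes and their extensions. arXiv preprint.

\bibitem[Bartkiewicz et~al.(2011)]{BJMW}
\textsc{Bartkiewicz, K., Jakubowski, A., Mikosch, T. and Wintenberger, O.} (2011). Stable limits for sums of dependent infinite variance random variables. \emph{Probability Theory and Related Fields}, \textbf{150}, 337--372.

\bibitem[Basrak and Planini\'c(2021)]{BP}
\textsc{Basrak, B. and Planini\'c, H.} (2021). Compound Poisson approximation for regularly varying fields with application to sequence alignment. \emph{Bernoulli}, \textbf{27}, 1371--1408.

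\bibitem[Basrak and Segers(2009)]{BS}
\textsc{Basrak, B. and Segers, J.} (2009). Regularly varying multivariate time series. \emph{Stochastic Processes and their Applications}, \textbf{119}, 1055--1080.

\bibitem[Berkes et~al.(2009)]{BHS}
\textsc{Berkes, I., H\"ormann, S. and Schauer, J.} (2009). Asymptotic results for the empirical process of stationary sequences. \emph{Stochastic Processes and their Applications}, \textbf{119}, 1298--1324.

\bibitem[Bingham et~al.(1989)]{BGT}
\textsc{Bingham, N., Goldie, C. and Teugels, J.} (1989). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Davis and Hsing(1995)]{DH}
\textsc{Davis, R.~A. and Hsing, T.} (1995). Point process and partial sum convergence for weakly dependent random variables with infinite variance. \emph{The Annals of Probability}, \textbf{23}, 879--917.

\bibitem[Davis and Resnick(1985)]{DR}
\textsc{Davis, R.~A. and Resnick, S.~I.} (1985). Limit theory for moving averages of random variables with regularly varying tail probabilities. \emph{The Annals of Probability}, \textbf{13}, 179--195.

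\bibitem[Dombry et~al.(2018)]{DHS}
\textsc{Dombry, C., Hashorva, E. and Soulier, P.} (2018). Tail measure and spectral tail process of regularly varying time series. \emph{The Annals of Applied Probability}, \textbf{28}, 3884--3921.

\bibitem[Finner(1992)]{Fin}
\textsc{Finner, H.} (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{The Annals of Probability}, \textbf{20}, 1893--1901.

\bibitem[Gavinsky et~al.(2015)]{GLSS}
\textsc{Gavinsky, D., Lovett, S., Saks, M. and Srinivasan, S.} (2015). A tail bound for read-$k$ families of functions. \emph{Random Structures \& Algorithms}, \textbf{47}, 99--108.

\bibitem[Hall et~al.(2002)]{HPY}
\textsc{Hall, P., Peng, L. and Yao, Q.} (2002). Moving-maximum models for extrema of time series. \emph{Journal of Statistical Planning and Inference}, \textbf{103}, 51--63.

\bibitem[Jan{\ss}en(2019)]{Jan}
\textsc{Jan{\ss}en, A.} (2019). Spectral tail processes and max-stable approximations of multivariate regularly varying time series. \emph{Stochastic Processes and their Applications}, \textbf{129}, 1993--2009.

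\bibitem[Kulik and Soulier(2020)]{KS}
\textsc{Kulik, R. and Soulier, P.} (2020). \emph{Heavy-Tailed Time Series}. Springer.

\bibitem[Leadbetter et~al.(1983)]{LLR}
\textsc{Leadbetter, M.~R., Lindgren, G. and Rootz\'en, H.} (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer.

\bibitem[Liu et~al.(2013)]{LXW}
\textsc{Liu, W., Xiao, H. and Wu, W.~B.} (2013). Probability and moment inequalities under dependence. \emph{Statistica Sinica}, \textbf{23}, 1257--1272.

\bibitem[Mikosch and Wintenberger(2013)]{MW}
\textsc{Mikosch, T. and Wintenberger, O.} (2013). Precise large deviations for dependent regularly varying sequences. \emph{Probability Theory and Related Fields}, \textbf{156}, 851--887.

\bibitem[Moser and Tardos(2010)]{MT}
\textsc{Moser, R.~A. and Tardos, G.} (2010). A constructive proof of the general Lov\'asz local lemma. \emph{Journal of the ACM}, \textbf{57}, Article 11.

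\bibitem[Nagaev(1979)]{Nag}
\textsc{Nagaev, S.~V.} (1979). Large deviations of sums of independent random variables. \emph{The Annals of Probability}, \textbf{7}, 745--789.

\bibitem[Wu(2005)]{Wu}
\textsc{Wu, W.~B.} (2005). Nonlinear system theory: another look at dependence. \emph{Proceedings of the National Academy of Sciences}, \textbf{102}, 14150--14154.

\bibitem[Zhang(2021)]{Z21}
\textsc{Zhang, T.} (2021). High-quantile regression for tail-dependent time series. \emph{Biometrika}, \textbf{108}, 113--126.

\bibitem[Zhang(2022)]{Z22}
\textsc{Zhang, T.} (2022). Asymptotics of sample tail autocorrelations for tail dependent time series: phase transition and visualization. \emph{Biometrika}, \textbf{109}, 521--534.

\end{thebibliography}
\end{document}
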